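# The Minimax Exponent of Robbins-Monro Procedures with Predetermined Steps and Skews for Binary Response

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Robbins-Monro-Joseph procedure and its skewed version by Wang, Tian and Wu (2015) have the form $x_{k+1}=x_k-a_k(y_k-b_k)$, with constants fixed before the experiment. We determine how quickly any such procedure with $a_k\ge0$ can recover from a poor starting value. The target is the interval between two quantiles, at levels $0<p_-<p_+<1$, of an unknown monotone response curve, and is known to lie in $[-D,D]$. With the best constants for $n\ge 1/C$ runs, the worst-case mean square distance to the target is $D^2\exp\{-2\sqrt{Cn}+O(\log n)\}$, where $C=C(p_-,p_+)$ is explicit. The remainder is controlled by the odds ratio of the two levels, so extreme quantiles are covered. We also find the exponent under asymmetric quadratic loss, for every skewness coefficient with $|\log\lambda|\le Cn$. For fixed levels and a range of small failure probabilities, we find the asymptotically exact sample size. The lower bounds hold under any sequential design, for every estimate that is linear in the responses with predetermined nonpositive coefficients.

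*Key words and phrases:* Asymmetric loss function, Extreme quantile, Majorization, Minimax lower bound, Sensitivity testing, Stochastic approximation.

## 1. Introduction

In a sensitivity experiment, a specimen tested at stimulus level $x$ responds with an unknown probability $F(x)$. The experimenter seeks the level $\zeta_p$ at which this probability reaches $p$. In reliability work $p$ is often 0.99 or higher, and the first guess of $\zeta_p$ may be far off. The recursions of Robbins and Monro (1951) and Joseph (2004) are attractive here because all their coefficients can be tabulated in advance. Wu and Tian (2014) found, however, that Joseph's recursion can take very long to come down from a high starting value. Wang, Tian and Wu (2015) responded by deriving the coefficients from an asymmetric loss, which lengthens the downward moves.

We ask how much can be gained by any change of the tabulated coefficients. Suppose that the root mean square error is to be reduced by a factor $e^S$, whatever the monotone response curve. We show that, for fixed quantile levels and large $S$, about $S^2/C$ runs are necessary and sufficient, with an explicit constant $C$. If a small fixed probability of failure is accepted instead, the number is about $S\log S/C$. Procedures whose steps depend on the data need only $O(S)$ runs for either task. Thus no skewing rule closes the gap.

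The main step is a comparison of an arbitrary sequence of step sizes with a geometric one. We show that there is always a run from which the remaining steps majorize a geometric sequence with a suitable rate. This gives the exact constant without any assumption that the steps are monotone or regular.

Section 2 recalls the skewed procedure and the closest earlier results. Section 3 gives the lower bounds and the procedures that attain them. Section 4 compares the rates, and Section 5 discusses their scope. Three lemmas and the proof of the second theorem are in the appendix.

## 2. The skewed procedure and related results

Let $y_k\in\{0,1\}$ be the response at level $x_k$. We study the recursion
$$x_{k+1}=x_k-a_k(y_k-b_k),\qquad k=1,\dots,n, \tag{2.1}$$
where $x_1$, $a_k\ge0$ and $b_k$ are real constants. Robbins and Monro (1951) took $b_k=p$ and $a_k$ of order $1/k$. Joseph (2004) let $b_k$ vary and minimized a normal approximation to the mean square error, one step at a time. Wang, Tian and Wu (2015) did the same for the loss
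$$L(z)=\lambda_1z^2\quad(z\le0),\qquad L(z)=\lambda_2z^2\quad(z>0), \tag{2.2}$$
with skewness coefficient $\lambda=\lambda_1/\lambda_2$. They proved convergence in probability and showed by simulation that skewing helps at extreme quantiles. They did not ask how close their constants come to the best ones.

Seen from far away, a response curve looks like a jump. At a jump, steps of order $1/k$ give an error of order $1/n$; see Lim (2011) and Yu, Banerjee and Ritov (2025). The latter authors obtain a super-polynomial rate by replacing the recursion with bisection based on sequential tests. For binary responses, Karp and Kleinberg (2007) and Gretta and Price (2023) give adaptive searches whose sample size is logarithmic in the number of candidate levels.

At a jump, (2.1) with constant $b_k$ is also a stochastic subgradient method for a sharp convex function. For such functions, Xu, Lin and Yang (2016) and Davis, Drusvyatskiy and Charisopoulos (2019) use geometrically decreasing steps. They reduce the error by $e^S$ with probability $1-\delta$ in $O\{S\log(S/\delta)\}$ iterations, and Xu, Lin and Yang obtain $O(S^2)$ iterations in expectation. These guarantees use shrinking constraints or proximal subproblems, and are upper bounds with unoptimized constants. A mean square error of order $e^{-c\sqrt n}$ also arises when the binary digits of a number are queried repeatedly, with more repetitions for the leading digits (Variani et al., 2015; see also Chung et al., 2018).

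Our construction shares the ideas of geometric decay and of spending more runs on coarser scales. We know of no earlier matching lower bound over all constants in (2.1), and of no determination of the exponent.

## 3. The best predetermined constants

Fix $0<p_-<p<p_+<1$. For a nondecreasing $F:\mathbb R\to[0,1]$, let
$$\zeta_-=\sup\{x:F(x)\le p_-\},\qquad \zeta_+=\inf\{x:F(x)\ge p_+\}.$$
As in Karp and Kleinberg (2007), any level between these two quantiles is acceptable. For $p=0.99$ one might take $p_-=0.98$ and $p_+=0.995$. Let $\mathcal F_D$ be the class of curves with $[\zeta_-,\zeta_+]\subset[-D,D]$. Writing $[u]_+=\max(u,0)$, define the error and the minimax risk by
$$z=[x_{n+1}-\zeta_+]_+-[\zeta_--x_{n+1}]_+,\qquad r_n=\inf\,\sup_{F\in\mathcal F_D}E\{L(z)\}. \tag{3.1}$$
The infimum is over all constants in (2.1), which may depend on $n$, $D$, $p_\pm$ and $\lambda$. We normalize the loss by $\min(\lambda_1,\lambda_2)=1$.

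Let $\omega=p_+(1-p_-)/\{p_-(1-p_+)\}$ be the odds ratio. The letter $K$ denotes positive constants that may change from line to line. They depend only on $\omega$ and stay bounded when $\omega$ ranges over a compact subset of $(1,\infty)$.

We generate the responses as $y_k=1\{U_k\le F(x_k)\}$ from independent uniform variables $U_k$, and put $Y_k^\pm=1\{U_k\le p_\pm\}$. For $b\in[p_-,p_+]$ and $u\ge0$, define
$$g_+(u)=-\log Ee^{u(b-Y_1^+)}=-bu-\log(1-p_++p_+e^{-u}),$$
$$g_-(u)=-\log Ee^{u(Y_1^--b)}=bu-\log(1-p_-+p_-e^{u}).$$
Both functions are strictly concave, vanish at 0 and tend to $-\infty$. Let $\kappa_\pm(b)$ be their largest zeros, and put
$$c_\pm(b)=\int_0^{\kappa_\pm(b)}\frac{g_\pm(u)}{u}\,du=\max_{v\ge0}\int_0^v\frac{g_\pm(u)}{u}\,du. \tag{3.2}$$
Informally, if the steps shrink by a factor $e$ every $m$ runs, an iterate just above the target fails to return with probability about $e^{-mc_+(b)}$. The function $c_-$ plays the same role below the target.

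By (3.2), $c_+$ decreases continuously and strictly to $c_+(p_+)=0$. Likewise, $c_-$ increases continuously and strictly from $c_-(p_-)=0$. They therefore cross at a single point $b^*$, and we define
$$C=c_+(b^*)=c_-(b^*)=\max_b\min\{c_+(b),c_-(b)\}. \tag{3.3}$$
More generally, for $s>0$ the equations
$$m\,c_+(b)=2s+\log\lambda_2,\qquad m\,c_-(b)=2s+\log\lambda_1 \tag{3.4}$$
have a unique solution $m(s)>0$, $b(s)\in(p_-,p_+)$, which is continuous in $s$. The number $m(s)$ is the minimum over $b$ of the larger of $(2s+\log\lambda_2)/c_+(b)$ and $(2s+\log\lambda_1)/c_-(b)$. Hence it is increasing in $s$, and
$$2s/C\le m(s)\le(2s+|\log\lambda|)/C. \tag{3.5}$$
For real $x\ge0$, define $s_x$ by
$$\int_0^{s_x}m(s)\,ds=x. \tag{3.6}$$
The function $x\mapsto s_x$ is increasing and concave, with derivative $1/m(s_x)$. For $\lambda=1$ we have $b(s)=b^*$ and $s_x=\sqrt{Cx}$.

For the results on the risk we assume
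$$Cn\ge\max(1,|\log\lambda|). \tag{3.7}$$
Then (3.5) gives $s_n\le\sqrt{Cn}\le Cn$, and $m(s)\le3n$ for $s\le s_n$.

It is convenient to count runs from the end. For $1\le j\le n$, write
$$T=n-j+1,\qquad R_j=a_T+\dots+a_n,$$
and put $R_j=0$ for $j\le0$.

We can now describe the proposed constants. Let $\beta_j=b(s_j-\log n)$ if $s_j>\log n$. Otherwise let $\beta_j$ be $0$, $b^*$ or $1$ according as $\lambda<1$, $\lambda=1$ or $\lambda>1$. Take
$$x_1=0,\qquad a_T=De^{s_j-s_n},\qquad a_Tb_T=\beta_jR_j-\beta_{j-1}R_{j-1}. \tag{3.8}$$
For $\lambda=1$ this is simply
$$a_k=D\exp\{\sqrt{C(n-k+1)}-\sqrt{Cn}\},\qquad b_k=b^*.$$

The lower bound applies to a wider class than (2.1), namely all estimates
$$X=c-\sum_{k=1}^na_ky_k,\qquad a_k\ge0, \tag{3.9}$$
with $c$ and the $a_k$ fixed in advance. This includes $x_{n+1}$, convex combinations of the iterates, and the outputs of recursions restarted from such combinations at fixed times.

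**Proposition 3.1.** Assume (3.7). Suppose that $F$ takes its values in $[p_-,p_+]$ and that the levels are chosen by any sequential rule. Then every estimate (3.9) satisfies, for every real $\theta$,
$$E\{L(X-\theta)\}\ge K^{-1}n^{-4}R_n^2e^{-2s_n}.$$

**Proof.** We may assume $R_n>0$. Choose $j\in\{1,\dots,n\}$ to maximize $R_je^{-s_j}$. Let $b=b(s_j)$ and $m=\max\{m(s_j),m_0\}$, where $m_0=K_0/C$ is as in Lemma A2. Then $m\le Kn$. By the choice of $j$ and the concavity of $s_x$,
$$R_{j-i}\le R_je^{-(s_j-s_{j-i})}\le R_je^{-i/m},\qquad 0\le i<j.$$
So Lemma A2 applies to the weights $a_T,\dots,a_n$. Write
$$X-\theta=Z+\sum_{k\ge T}a_k(b-y_k),\qquad Z=c-\theta-bR_j-\sum_{k<T}a_ky_k. \tag{3.10}$$
The variable $Z$ is determined before run $T$, and $Y_k^-\le y_k\le Y_k^+$ for all $k$.

Condition on the history before run $T$. If $Z\ge0$, then $X-\theta\ge\sum_{k\ge T}a_k(b-Y_k^+)$. By Lemma A2, this sum is at least $R_j/m$ with probability at least $m^{-2}e^{-mc_+(b)}$. If $Z<0$, then similarly $X-\theta\le-R_j/m$ with probability at least $m^{-2}e^{-mc_-(b)}$. Therefore
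$$E\{L(X-\theta)\}\ge m^{-4}R_j^2\min\{\lambda_2e^{-mc_+(b)},\ \lambda_1e^{-mc_-(b)}\}.$$
Lemma A1 gives $m_0c_\pm(b)\le K$, so by (3.4) the minimum is at least $K^{-1}e^{-2s_j}$. Finally, $R_je^{-s_j}\ge R_ne^{-s_n}$. $\square$

**Proposition 3.2.** Assume (3.7) and $s_n>\log n$. The constants (3.8) give
$$E\{L(z)\}\le Kn^5D^2e^{-2s_n}\qquad\text{for every }F\in\mathcal F_D.$$

**Proof.** For any recursion (2.1) with $x_1=0$, put
$$V_j=\sum_{k\ge T}a_kb_k-\sum_{k>T}a_kY_k^+.$$
Suppose that $T$ is the last index in $\{1,\dots,n\}$ with $x_T\le\zeta_+$. Then $y_k\ge Y_k^+$ for $k>T$, so $x_{n+1}-\zeta_+\le V_j$. If there is no such index, then $x_{n+1}-\zeta_+\le V_n+D$. Hence
$$[z]_+\le\max\{0,V_1,\dots,V_{n-1},V_n+D\}. \tag{3.11}$$
Under (3.8) we have $a_1=D$, $\sum_{k\ge T}a_kb_k=\beta_jR_j$ and $R_j\le na_T$. We bound $\lambda_2E[z]_+^2$ by adding the contributions of the $n$ terms in (3.11).

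First suppose $s_j\le\log n$, so that $j<n$. If $\lambda_2>1$, then $\beta_j=0$ and $V_j\le0$. If $\lambda_2=1$, then $V_j\le R_j\le n^2De^{-s_n}$. In both cases the contribution is at most $n^4D^2e^{-2s_n}$.

Now suppose $s_j>\log n$. Apply Lemma A3 with
$$\eta(x)=s_j-s_{j-x},\qquad t=\log n,\qquad m=m(s_j-\log n),\qquad b=\beta_j.$$
Its hypotheses hold because $m(\cdot)$ is increasing, and $me^{-t}\le3$. With (3.4), the lemma gives
$$P(V_j+a_T\ge0)\le Kn^2e^{-2s_j}/\lambda_2.$$
Since $V_j+a_T\le(n+1)De^{s_j-s_n}$, it follows that $\lambda_2E[V_j+a_T]_+^2\le Kn^4D^2e^{-2s_n}$. This also covers the term $V_n+D$.

Summing over $j$ bounds the loss from overshooting. The reflection $x\mapsto-x$, $y\mapsto1-y$, $b\mapsto1-b$ preserves (2.1) and $\omega$. It exchanges $c_+$ with $c_-$ and $\lambda_1$ with $\lambda_2$, and so gives the same bound for undershooting. $\square$

Together the propositions determine the minimax risk up to a power of $n$.

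**Theorem 3.1.** Under (3.7),
$$K^{-1}n^{-4}D^2e^{-2s_n}\le r_n\le Kn^5D^2e^{-2s_n}.$$
In particular, for squared error and $n\ge\max(2,1/C)$,
$$r_n=D^2\exp\{-2\sqrt{Cn}+O(\log n)\}.$$
The lower bound also holds for all estimates (3.9), under all sequential designs.

**Proof.** Let $F_\theta(x)$ equal $p_-$ for $x<\theta$ and $p_+$ for $x\ge\theta$, so that $\zeta_-=\zeta_+=\theta$. If $R_n\ge D$, apply Proposition 3.1 to $F_D$. If $R_n<D$, then $X$ lies in a fixed interval of length less than $D$. For one of $\theta=\pm D$, its error is then always at least $D/2$. This proves the lower bound.

The upper bound is Proposition 3.2 when $s_n>\log n$. Otherwise take all $a_k=0$, with $x_1=-D$ if $\lambda\le1$ and $x_1=D$ if $\lambda>1$. The loss is then at most $4D^2\le4n^2D^2e^{-2s_n}$. $\square$

A recursion (2.1) can visit only finitely many levels. The curves $F_\theta$ can thus be changed outside a bounded interval to become distribution functions, without affecting its risk.

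Mean square error is sensitive to rare large errors. The next result shows that predetermined steps are costly even when such errors are only counted as failures. For a tolerance $h>0$, put $S=\log(D/h)$. Let $N(S,\delta)$ be the least $n$ for which some recursion (2.1) has $P(|z|>h)\le\delta$ for all $F\in\mathcal F_D$.

**Theorem 3.2.** Fix $p_-$, $p_+$ and $0<\delta_0<\min(p_-,1-p_+)$. As $S\to\infty$, uniformly for $e^{-S}\le\delta\le\delta_0$,
$$N(S,\delta)=\{1+o(1)\}\,\frac{S\log(S/\delta)}{C}.$$
Geometric steps with $b_k=b^*$ attain this sample size. The lower bound also holds for all estimates (3.9), under all sequential designs.

We prove this theorem at the end of the appendix.

## 4. Comparisons

We first consider extreme quantiles. Let $p=1-\varepsilon$ and $p_\pm=1-\mu_\pm\varepsilon$, with $0<\mu_+<1<\mu_-$ fixed. As $\varepsilon\to0$, the odds ratio tends to $\mu_-/\mu_+$, so the constants $K$ stay bounded. Put $b=1-t\varepsilon$ in (3.2). The range of integration is bounded by Lemma A1, and expansion of the logarithms gives
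$$\frac C\varepsilon\to\max_{\mu_+\le t\le\mu_-}\min\left\{\max_{v\ge0}\int_0^v\Big(t-\mu_+\frac{e^u-1}{u}\Big)du,\ \max_{v\ge0}\int_0^v\Big(\mu_-\frac{1-e^{-u}}{u}-t\Big)du\right\}.$$
For $\mu_+=1/2$ and $\mu_-=2$, the limit is about 0.51, attained near $t=1.11$. Thus $b^*$ differs from $p$ even under symmetric loss. In this example, reducing the root mean square error by $e^S$ takes about $2S^2/\varepsilon$ runs, provided $S$ is large relative to $\log(1/\varepsilon)$.

Next consider the skewness coefficient. By (3.5) and (3.6),
$$\sqrt{Cn}-\tfrac12|\log\lambda|\le s_n\le\sqrt{Cn}.$$
So $\lambda$ does not affect the leading term of the exponent when $|\log\lambda|=o(\sqrt{Cn})$. For $\lambda<1$, (3.4) gives $b(s)<b^*$, which agrees with the direction of skewing in Wang, Tian and Wu (2015). The timing is different. Their $b_k$ tends to $p$, whereas $b(s)$ decreases to $p_-$ as $s\downarrow0$, so that (3.8) is most skewed near the end.

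The lower bound does not require a discontinuous curve, or even an unknown shape. It is enough that some specimens always respond and some never do, as in a probit model with natural response and immunity.

**Proposition 4.1.** Let $F(x)=G(x-\theta)$, where $G$ is a known nondecreasing function with limits $p_-$ at $-\infty$ and $p_+$ at $+\infty$. Suppose $D\to\infty$ and $Cn/(\log D)^2\to t\in(0,1)$. Then, with the infimum over (2.1),
$$\inf\,\sup_{|\theta|\le D}E(x_{n+1}-\theta)^2=D^{\,2(1-\sqrt t)+o(1)}.$$

**Proof.** The lower bound follows from Proposition 3.1 exactly as in Theorem 3.1. For the upper bound, take $p_-<p_-'<p_+'<p_+$, with associated constant $C'$. The corresponding target interval lies within a fixed distance $h$ of $\theta$. Apply Theorem 3.1 with these levels and with $D+h$ in place of $D$, and use $(x_{n+1}-\theta)^2\le2z^2+2h^2$. By (3.2), (3.3) and Lemma A1, $C'\to C$ as $p_\pm'\to p_\pm$. $\square$

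The constants (3.8) depend on $n$, and this cannot be avoided.

**Proposition 4.2.** Suppose that $x_1$, $\{a_k\}$ and $\{b_k\}$ do not depend on $n$. Then $\sup_{F\in\mathcal F_D}E(z^2)\ge n^{-2}(\log n)^{-4}$ for infinitely many $n$.

**Proof.** Use the curves $F_\theta$. If $\sum a_k=\infty$, then $a_n\ge n^{-1}(\log n)^{-3/2}$ infinitely often. The conditional variance of the last step is at least a fixed multiple of $a_n^2$, which gives the claim.

If $0<\sum a_k<\infty$, choose $M$ with $\sum_{k\le M}a_k>2\sum_{k>M}a_k$. The first $M$ responses are all 0 with positive probability, and all 1 with positive probability. For $n\ge M$, the values of $x_{n+1}$ on these two events differ by at least $\frac12\sum_{k\le M}a_k$. The risk is therefore bounded away from zero. If all $a_k=0$, the worst-case risk is at least $D^2$. $\square$

This covers the skewed procedure with any fixed tuning. At the other end, Theorem 1.1 of Gretta and Price (2023) can be applied to a grid of spacing $h$. For fixed $p_\pm$, it finds a level within $h$ of the target with probability $1-\delta$, using $O\{S+\log(1/\delta)\}$ runs. Taking $\delta=e^{-2S}$ gives the last row of Table 4.1.

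Table 4.1: Worst-case mean square error for fixed $D$, $p_-$ and $p_+$.

| Procedure | Error after $n$ runs |
|---|---|
| (2.1) with constants not depending on $n$ | at least $n^{-2}(\log n)^{-4}$ infinitely often |
| (2.1) with the best constants for $n$ runs | $\exp\{-2\sqrt{Cn}+O(\log n)\}$ |
| Search with data-dependent steps | $O(e^{-cn})$ for some $c>0$ |

## 5. Conclusions and further remarks

In the worst case over monotone curves, a better choice of predetermined constants improves the polynomial rate of the skewed procedure to a root-exponential one. Theorem 3.1 identifies the best exponent, for symmetric and asymmetric quadratic loss. Further skewing, averaging, restarting at fixed times and better placement of the test levels cannot improve it. Any further gain requires an estimate outside the class (3.9), such as one whose weights depend on the responses.

The results have limits. The powers of $n$ in Theorem 3.1 are not optimized, and the bounds say nothing useful about experiments with 20 or 60 runs. The lower bounds use curves that stay away from 0 and 1 over the range tested, so they do not apply when $F$ is known to be an ordinary probit or logistic curve. We have not determined the exact power of $n$, or the rate when only one of the two tails of $F$ is known to be light.

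## Appendix

By the reflection used in Proposition 3.2, it suffices to prove each lemma for the sign $+$. Put $\Delta=p_+-p_-$ and
$$\psi(u)=-\log Ee^{-uY_1^+},\qquad \pi(u)=\psi'(u)=\frac{p_+e^{-u}}{1-p_++p_+e^{-u}},$$
so that $g_+(u)=\psi(u)-bu$.

**Lemma A1.** Let $\kappa_0=(2+\omega)\log\omega$. For $b\in[p_-,p_+]$ and $0\le u\le\kappa_0$,
$$\kappa_\pm(b)\le\kappa_0,\qquad K^{-1}\Delta\le\pi(u)\{1-\pi(u)\}\le K\Delta,\qquad c_\pm(b)\le K\Delta,\qquad C\ge K^{-1}\Delta.$$

**Proof.** We have $\pi(0)=p_+$, $\pi(\log\omega)=p_-$ and $\pi'=-\pi(1-\pi)$. Hence $\pi(1-\pi)$ has integral $\Delta$ over $[0,\log\omega]$. Its logarithmic derivative is at most 1 in absolute value, which gives the second assertion.

For the same reason, its integral over $[\log\omega,2\log\omega]$ is at least $\Delta/\omega$. Thus $g_+'=\pi-b$ is at most $\Delta$ on $[0,\log\omega]$, at most 0 thereafter, and at most $-\Delta/\omega$ beyond $2\log\omega$. It follows that $g_+(\kappa_0)\le0$, so $\kappa_+(b)\le\kappa_0$. Since $g_+(u)\le\Delta u$, we also have $c_+(b)\le\kappa_0\Delta$.

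Finally, take $b=(p_-+p_+)/2$. Then $g_+'(u)\ge\Delta/2-K\Delta u$ on $[0,\kappa_0]$, so $c_+(b)\ge K^{-1}\Delta$ by (3.2). The same holds for $c_-(b)$, and (3.3) gives the last assertion. $\square$

The next lemma combines the Schur-convexity argument of Marshall and Proschan (1965) with exponential tilting in the manner of Bahadur and Ranga Rao (1960). It uses two standard facts.

1. Suppose two vectors have equal sums and, for each $i$, the $i$ largest entries of the first sum to at least as much as those of the second. Then the second is a convex combination of permutations of the first (Marshall, Olkin and Arnold, 2011, Chapter 2).
2. Suppose a sum of independent $[0,1]$-valued variables has variance $\sigma^2>0$. By the Berry-Esseen theorem, its standardized distribution function is within $1/\sigma$ of the standard normal one (van Beek, 1972). This extends to convergent series by taking limits.

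**Lemma A2.** There is a constant $K_0$, depending only on $\omega$, with the following property. Let $m\ge m_0=K_0/C$ and $b\in[p_-,p_+]$. Let $w_1,\dots,w_j\ge0$ have sum $R>0$ and satisfy $\sum_{k>i}w_k\le Re^{-i/m}$ for all $i\ge0$. Then
$$P\Big\{\sum_kw_k(b-Y_k^+)\ge R/m\Big\}\ge m^{-2}e^{-mc_+(b)},$$
$$P\Big\{\sum_kw_k(Y_k^--b)\ge R/m\Big\}\ge m^{-2}e^{-mc_-(b)}.$$

**Proof.** Take $R=1$, $q=e^{-1/m}$ and $t=b-1/m$. By Lemma A1, both $m$ and $m\Delta$ are large when $K_0$ is large.

Pad $w$ with zeros to length $M>j$, and compare it with
$$v=\big(1-q,\ (1-q)q,\ \dots,\ (1-q)q^{M-2},\ q^{M-1}\big).$$
For large $M$ and $i\le j$, the $i$ largest entries of $v$ sum to $1-q^i\le w_1+\dots+w_i$. For $i\ge j$, the $i$ largest entries of $w$ sum to 1. By the first fact, $v$ is a convex combination of permutations of $w$.

The map $w\mapsto E[t-\sum w_kY_k^+]_+$ is convex and symmetric, so its value at $w$ is at least its value at $v$. Letting $M\to\infty$ and using $t\le1$, we obtain
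$$P\Big(\sum_kw_kY_k^+\le t\Big)\ge E[t-(1-q)W]_+,\qquad W=\sum_{k\ge0}q^kY_{k+1}^+. \tag{A.1}$$

Let $\kappa=\kappa_+(b)$, and define a probability measure $\tilde P$ by
$$\frac{d\tilde P}{dP}=\exp\Big\{-\kappa W+\sum_{k\ge0}\psi(\kappa q^k)\Big\}.$$
Under $\tilde P$, the variables $Y_{k+1}^+$ are independent with means $\pi(\kappa q^k)$. A sum $\sum_{k\ge0}f(k)$ differs from $\int_0^\infty f$ by at most the total variation of $f$. Hence, with errors bounded by $K$,
$$\tilde E(W)=m\int_0^1\pi(\kappa x)\,dx+O(1)=mb+O(1),$$
$$\sum_{k\ge0}\psi(\kappa q^k)=m\int_0^\kappa\frac{\psi(u)}u\,du+O(1)=m\{c_+(b)+b\kappa\}+O(1).$$
The first line uses $\psi(\kappa)=b\kappa$, or $b=p_+$ when $\kappa=0$.

By Lemma A1, the variance $\sigma^2$ of $W$ under $\tilde P$ lies between $K^{-1}m\Delta$ and $Km\Delta$. Let
$$A=\{mb-15<W\le mb-2\}.$$
For large $K_0$, both endpoints are within $\sigma$ of $\tilde E(W)$. The standard normal density exceeds 0.24 on $[-1,1]$, so the second fact gives
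$$\tilde P(A)\ge(13\times0.24-2)/\sigma\ge1/\sigma.$$
On $A$ we have $dP/d\tilde P\ge K^{-1}e^{-mc_+(b)}$. We also have $t-(1-q)W\ge t-W/m\ge1/m$ there. The right side of (A.1) is therefore at least $K^{-1}m^{-3/2}e^{-mc_+(b)}$. This exceeds $m^{-2}e^{-mc_+(b)}$ when $K_0$ is large. $\square$

**Lemma A3.** Let $j\ge1$ be an integer, $m>0$, $t\ge0$ and $b\in[p_-,p_+]$. Let $\eta$ be increasing and absolutely continuous on $[0,j]$, with $\eta(0)=0$ and $\eta(j)\ge t$. Suppose $\eta'\le1/m$ almost everywhere on $\{\eta<t\}$. With $w_i=e^{-\eta(i)}$,
$$P\Big(1+b\sum_{i=0}^{j-1}w_i-\sum_{i=1}^{j-1}w_iY_i^+\ge0\Big)\le K\exp\{-mc_+(b)+\kappa_0me^{-t}\}.$$

**Proof.** Let $\kappa=\kappa_+(b)$ and $f(x)=g_+(\kappa e^{-\eta(x)})$, so that $f(0)=0$. By the exponential Markov inequality with parameter $\kappa$, the probability is at most $\exp\{2\kappa-\sum_{i=0}^{j-1}f(i)\}$.

The function $f$ is nonnegative, unimodal and at most $\kappa_0$, so its total variation is at most $2\kappa_0$. Therefore
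$$\sum_{i=0}^{j-1}f(i)+2\kappa_0\ge\int_0^jf(x)\,dx\ge m\int_0^tg_+(\kappa e^{-s})\,ds\ge m\{c_+(b)-\kappa_0e^{-t}\}.$$
The last step uses $g_+(u)\le u$. $\square$

**Proof of Theorem 3.2.** Put $\ell=\log(S/\delta)$, so that $\log S\le\ell\le2S$. Fix $\epsilon\in(0,1/2)$. Constants in this proof may depend on $p_\pm$ and $\epsilon$. All estimates hold for large $S$, uniformly in $\delta$.

*Upper bound.* Take
$$m=(1+\epsilon)\ell/C,\quad n=\lceil m(S+3\log m)\rceil,\quad x_1=0,\quad a_k=De^{-(k-1)/m},\quad b_k=b^*.$$
If $j<m\log m$, then $j<n$ and
$$V_j\le R_j\le2mDe^{-(n-j)/m}\le2h/m\le h.$$
If $j\ge m\log m$, Lemma A3 with $\eta(x)=x/m$ and $t=\log m$ gives $P(V_j+a_T\ge0)\le Ke^{-Cm}$. By (3.11) and its reflection,
$$P(|z|>h)\le Kne^{-(1+\epsilon)\ell}=O(\delta\ell e^{-\epsilon\ell})\le\delta.$$
Since $\log m=O(\log S)$, we have $n=\{1+\epsilon+o(1)\}S\ell/C$.

*Lower bound.* Now let $m=(1-\epsilon)\ell/C$, which exceeds $m_0$ for large $S$. Suppose that $n\le(1-\epsilon)mS$. Suppose also that an estimate (3.9) has $P(|X-\theta|>h)\le\delta$ under $F_\theta$, for both $\theta=D$ and $\theta=-D$. Put $Q_j=R_j+2h$. The possible values of $X$ come within $h$ of both points, so $Q_n\ge2D$. From here on, fix $\theta=D$.

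We first show that $Q_j\le2Q_{j-1}$. Otherwise $a_T>R_{j-1}+2h$. Given the history before run $T$, the two values of $y_T$ then confine $X$ to intervals more than $2h$ apart, and one of these intervals forces a failure. Each value has conditional probability at least $\min(p_-,1-p_+)>\delta$, which is a contradiction.

Define
$$f_j=\log\{Q_j/(2h)\}-j/m.$$
Then $f_0=0$, $f_n\ge\epsilon S$ and $f_j-f_{j-1}\le\log2$. Let $B=\lceil m\log(4m)\rceil$.

If $\epsilon S\ge B$, put $I=\lfloor\epsilon S/B\rfloor$, and for $1\le i\le I$ let $j_i$ be the first $j$ with $f_j\ge iB$. The bound on the increments gives
$$j_{i+1}-j_i\ge(B-\log2)/\log2\ge B.$$
If $\epsilon S<B$, put $I=1$ and let $j_1$ be the first $j$ with $f_j\ge\epsilon S$. In both cases $I\ge\epsilon S/(2B)$ and $f_{j_i}\ge\log(4m)$. The latter implies $R_{j_i}\ge4mh$.

Let $j=j_i$. Since $f_j\ge f_{j-l}$ for $0\le l\le j$, we have $Q_{j-l}\le Q_je^{-l/m}$, and hence
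$$R_{j-l}\le R_je^{-l/m}. \tag{A.2}$$
Call the runs $T,\dots,\min(T+B-1,n)$ the $i$th block. The blocks are disjoint. By (A.2), the weights after the $i$th block sum to at most $R_j/(4m)$.

Define $Z$ by (3.10) with $b=b^*$. If $Z\ge0$, let $E_i$ be the event that the sum of $a_k(b^*-Y_k^+)$ over the block is at least $3R_j/(4m)$. If $Z<0$, use $a_k(Y_k^--b^*)$ instead. The event $E_i$ has three properties:

1. It is determined by the history, including the variables $U_k$, up to the end of its block.
2. By (A.2) and Lemma A2, its conditional probability given the history before the block is at least $\rho=m^{-2}e^{-Cm}$.
3. By (3.10), it implies $|X-\theta|\ge R_j/(2m)>h$.

Conditioning on the blocks in the order in which they occur gives $1-\delta\le(1-\rho)^I$. Since $\delta<1/2$, it follows that $\rho I\le2\delta$. On the other hand,
$$\rho I\ge\frac{\epsilon Se^{-(1-\epsilon)\ell}}{2Bm^2}=\delta\,\frac{\epsilon e^{\epsilon\ell}}{2Bm^2}>2\delta,$$
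because $Bm^2=O(\ell^4)$ and $\ell\to\infty$. This contradiction shows that $n>(1-\epsilon)^2S\ell/C$. Letting $\epsilon\to0$ in both bounds completes the proof. $\square$
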